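# The Number of Ratio-Maximal Patterns for One and for Multiple Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

To shorten the output of FARMER, Nijssen and Kok proposed to keep a frequent pattern only if every extension lowers its support by some factor $c$. We determine what this filter can guarantee when all extensions, frequent or not, are taken into account. For fixed $c>1$ and fixed relative minimum support $\sigma$, a database on $n$ items has at most $A\binom nd+O(n^{d-1})$ such item sets. Here $d=\lfloor\log_c(1/\sigma)\rfloor$ and $A$ is an explicit integer. We construct databases which attain both $d$ and $A$; for countably many values of $\sigma$ the construction uses weighted transactions. For a restricted bias in which a transaction has at most a fixed number $u$ of maximal true queries, the exponent is at most $\lfloor\log_c(u/\sigma)\rfloor$, which is sharp for integer $c$. When $\sigma$ or $u$ is not fixed, we show for item sets and for one bias with two modes that listing the remaining patterns takes quasi-polynomial time. Under the Satisfiability Hypothesis this is nearly optimal, even if time is measured in input plus output size.

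## 1. Introduction

Ever since association rules were proposed (Agrawal et al., 1993), their users have been given more frequent patterns than they can read. The problem grows when item sets are replaced by queries over several tables, as in WARMR (Dehaspe and De Raedt, 1997) and its faster relative FARMER (Nijssen and Kok, 2001).

Nijssen and Kok therefore added a filter. Their Formula (4) accepts a pattern if its support exceeds that of each larger pattern by a given ratio. In their largest experiment, more than 32 hours of mining, followed by a version of this filter, left 990 queries. This raises two questions. How many patterns can the filter leave? And can they be found without generating all frequent patterns first?

Our main contribution is an asymptotically exact answer to the first question for item sets. For fixed ratio $c$ and relative minimum support $\sigma$, the maximum over all databases on $n$ items is

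$$A\binom nd+O(n^{d-1}),\qquad d=\lfloor\log_c(1/\sigma)\rfloor ,$$

where $A$ is an explicit integer. At countably many values of $\sigma$ our matching examples use weighted transactions. Both $d$ and $A$ move in jumps. For $c=2$, for instance, the maximum jumps from $n+O(1)$ to $2n+O(1)$ when $\sigma$ drops below $6-4\sqrt2$.

The upper bound extends to the queries of FARMER under a restricted bias. Suppose that a transaction may be linked to $u$ users. For integer $c$ this affects the exponent exactly as dividing the minimum support by $u$ does.

For the second question we give a polynomial algorithm when $c$, $\sigma$ and $u$ are fixed. Without these restrictions the problem is quasi-polynomial, both for item sets and for queries about users. It has no output-polynomial algorithm unless FPT = W[2].

Section 2 gives the definitions and reviews earlier work. Section 3 states the main theorem and constructs the extremal databases. Section 4 proves the upper bound in several steps. Section 5 treats multiple relations and the cost of the search, and Section 6 concludes.

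## 2. Maximal Item Sets

A database consists of $m$ transactions, each a subset of a set $I$ of $n$ items. The support $\sup(X)$ is the number of transactions which contain $X$.

**Definition 1** *Let $c>1$ and $0<\sigma\le1$. An item set $X$ is $\sigma$-frequent if $\sup(X)\ge\sigma m$. It is $c$-maximal if $\sup(X)\ge c\cdot\sup(Y)$ for all $Y\supsetneq X$.*

This is Formula (4) of Nijssen and Kok (2001), except that we allow equality. It suffices to check the extensions of $X$ by one item.

**Example 1** Let $n\ge6$ be even, let the transactions be the $n$ sets $I\setminus\{i\}$, and let $\sigma=1/2$. Then $\sup(X)=n-|X|$. There are $\binom n{n/2}$ frequent sets without a frequent superset, but no frequent set is 2-maximal.

### 2.1 Efficiency

The frequent sets without a frequent superset cannot be listed in output-polynomial time unless P = NP (Boros et al., 2003). If the ratio in Definition 1 is replaced by a difference, one obtains the strongly closed sets of Boley et al. (2009). These form a closure system and can be listed in polynomial time per set. Nijssen and Kok present the difference and the ratio as two variants of one test. Section 5.3 shows that, under standard assumptions, their complexities differ.

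The closest techniques come from community detection in graphs. Arora et al. (2012) and Balcan et al. (2013) recover a well separated community from a logarithmic sample of its members. Their argument carries over. With $k=\lceil\log_c2n\rceil$, the intersection of $k$ random transactions equals a given frequent $c$-maximal set with probability at least $\sigma^k/2$. Hence there are $O(n^{\log_c(1/\sigma)})$ such sets. We know of no better bound in earlier work. We will see that this exponent is too large unless it is an integer.

Rubinstein (2017) gave a conditional quasi-polynomial lower bound for detecting communities. From that proof we borrow the use of an error-correcting code and of auxiliary elements which spoil unwanted solutions. To obtain a bound in terms of the output size, we must in addition control all maximal item sets of the database.

### 2.2 Usability

Ratio tests were later studied under the names $\delta$-tolerance closed (Cheng et al., 2006) and margin-closed (Moerchen et al., 2011). In practice a set is often compared with its *frequent* supersets only. Figure 2 of Nijssen and Kok does so too, unlike their Formula (4). Example 1 shows that this version can leave exponentially many sets.

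The two versions agree on every set whose support is at least $c$ times the minimum support. Our bound therefore also says something about the second version: for fixed parameters, all but polynomially many of its answers lie within a factor $c$ of the threshold.

### 2.3 Generality

A *restricted bias* has one mode for each predicate, and FARMER applies a mode at most once to the same inputs and constants. We can therefore name each variable after the predicate, inputs, constants and position that introduce it. All queries then become subsets of one set $I$ of atoms. We assume that $I$ is finite and write $n=|I|$.

Let ${\downarrow}i$ consist of the atom $i$ and, recursively, the atoms which introduce its inputs. A set of atoms is *closed* if it contains ${\downarrow}i$ whenever it contains $i$. We use only three properties:

- every query is closed;
- a closed subset of a query is a query;
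- if a query is true for a transaction, so are its subqueries.

Definition 1 applies with $X$ and $Y$ ranging over queries.

The *profiles* of a transaction are the inclusion-maximal queries which are true for it. The *width* of a database is the largest number of profiles of one transaction. An item set database has width 1.

**Example 2** The following *user bias* is part of the running example of Nijssen and Kok:

$$key(key(-)),\qquad mode(1,tr\_user(+,-)),\qquad mode(1,user\_prop(+,\#)).$$

A nonempty query asks whether some user of the transaction has all properties in a given set, and we identify the query with that set. If each transaction has between 1 and $u$ users, the width is at most $u$ and the empty query is not $c$-maximal.

## 3. Databases with Many Maximal Item Sets

Suppose that all items occur independently with probability $1/c$. Then every set of $d$ items is $c$-maximal and has relative support $c^{-d}$. If $\sigma$ is smaller than $c^{-d}$, some support is left over. We spend it on a few *base* items, each of which can be combined with every such set. The best construction lets the density of the other items depend on the number of base items present.

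**Definition 2** *Fix $c>1$ and integers $e\ge0$ and $B\ge1$. Put $\mu=1+(B-1)/c$. Let $J$ be the random variable with values in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ and mean $\mu$. Put*

$$g_j=\min\{1,\ \gamma j^{-1/(e+1)}\},$$

*where $\gamma>0$ is chosen such that $\mathbb E[g_J]=1/c$, and define*

$$\tau_e(B)=\frac1{B\cdot\mathbb E\left[1/(J\,g_J^{\,e})\right]}.$$

*For $0<\sigma\le1$ let $d=\lfloor\log_c(1/\sigma)\rfloor$, and let $A$ be the largest $B$ with $\tau_d(B)\ge\sigma$.*

The number $\gamma$ exists and is unique, since $\mathbb E[g_J]$ grows continuously and strictly from 0 until it reaches 1. We have $\tau_e(1)=c^{-e}$. The function $1/(jg^e)$ is jointly convex in $j,g>0$, so Jensen's inequality gives

$$\tau_e(B)\le\frac{\mu}{Bc^e}.\tag{1}$$

For $e=d$ the right hand side tends to $c^{-d-1}<\sigma$ as $B$ grows. Hence $A$ is well defined. If $c\ge2$, the minimum in $g_J$ is always given by its second term, and

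$$\tau_e(B)=\frac{1}{B\,c^e\left(\mathbb E\,J^{-1/(e+1)}\right)^{e+1}}.$$

**Theorem 3** *Fix $c>1$ and $0<\sigma\le1$. The implied constants below depend only on $c$ and $\sigma$.*

1. *Every database on $n$ items has at most $A\binom nd+O(n^{d-1})$ item sets which are $\sigma$-frequent and $c$-maximal. If $d=0$ it has at most $A$. This also holds if transactions carry real weights.*
2. *Let $n>A+d$. If $\sigma<\tau_d(A)$, some database with $O(\log n)$ transactions has at least $A\binom{n-A}d$ such sets. If $\sigma=\tau_d(A)$, some database with weighted transactions has this many.*

We illustrate the theorem before proving it.

**Example 3** For $c=2$ one finds $\tau_0(2)=\tau_0(3)=2/3$, $\tau_0(4)=3/5$ and $\tau_1(2)=6-4\sqrt2\approx0.343$. Together with (1) this gives the following values.

| minimum support | largest number of frequent 2-maximal sets |
|---|---|
| $2/3<\sigma<1$ | $1$ |
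| $3/5<\sigma<2/3$ | $3$ |
| $6-4\sqrt2<\sigma<1/2$ | $n+O(1)$ |
| $1/3<\sigma<6-4\sqrt2$ | $2n+O(1)$ |
| $\sigma=1/10$ | $n^3/6+O(n^2)$ |

**Proof of part 2** Apply Definition 2 with $e=d$ and $B=A$. Write $\tau=\tau_d(A)$ and $p_j=\Pr[J=j]$. Take $A$ base items and $n-A$ free items. A random transaction is drawn as follows:

1. Choose a level $j$ with probability $A\tau p_j/(jg_j^d)$. These numbers sum to 1 by the definition of $\tau$.
2. Include a uniformly chosen set of $j$ base items. This is possible since $\lceil\mu\rceil\le A$.
3. Include each free item independently with probability $g_j$.

Let $X$ consist of one base item and $d$ free items. The probability that the level is $j$ and that the transaction contains $X$ is

$$\frac{A\tau p_j}{jg_j^d}\cdot\frac jA\cdot g_j^d=\tau p_j.$$

So $X$ has probability $\tau$, and given $X$ the level is distributed as $J$. Given $X$, another free item occurs with probability $\mathbb E[g_J]=1/c$. If $A>1$, another base item occurs with probability $\mathbb E[J-1]/(A-1)=1/c$. Using the probabilities as weights proves the weighted statement.

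Now let $\sigma<\tau$. Delete each item from the transaction independently with probability $\eta>0$, where $\tau(1-\eta)^{d+1}>\sigma$. Each $X$ still has probability above $\sigma$, and the conditional probabilities drop to $(1-\eta)/c$. Both requirements now hold with a slack that does not depend on $n$.

Draw $O(\log n)$ independent transactions. By Hoeffding's inequality and a union bound over the sets of at most $d+2$ items, with positive probability all requirements hold in the sample. ■

The last database even passes the strict form of the ratio test.

## 4. The Upper Bound

We prove part 1 of Theorem 3 in four steps:

1. We pass to a larger family, the *isolated* sets, and show that it contains no long *staircase*.
2. We show that a tree-shaped arrangement of isolated sets, a *fan*, forces the support down to about $\tau_e(B)$.
3. We show that a one-sided version of a fan already contains a fan.
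4. We bound the size of a family which has none of these arrangements.

For $d=0$ the second step is the second moment argument behind the bound of Johnson (1962). The third step follows an idea from the theory of traces, in which singletons, their complements and chains are the unavoidable patterns (Balogh and Bollobás, 2005; see also Anstee and Sali, 2025).

### 4.1 Isolated sets

A *table* is a finite list of rows $r\subseteq I$ with weights $\pi_r\ge0$ that sum to 1.

**Definition 4** *A set $X\subseteq I$ is $\sigma$-isolated in a table if there are numbers $0\le\omega_r\le\pi_r$, with $\omega_r=0$ unless $X\subseteq r$, such that*

$$\sum_r\omega_r=\sigma\qquad\text{and}\qquad\sum_{r\ni i}\omega_r\le\sigma/c\quad\text{for all }i\notin X.$$

A $\sigma$-frequent $c$-maximal item set is $\sigma$-isolated. To see this, take the transactions as rows and scale the weights of the supporting rows down to a total of $\sigma$. From now on $\mathcal F$ denotes the family of all $\sigma$-isolated sets of a table.

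Represent the rows by disjoint subintervals of $[0,1]$ of lengths $\pi_r$. Let $T_i$ be the union of the intervals of the rows containing $i$. For $X\in\mathcal F$, let $S_X$ consist of a piece of length $\omega_r$ from each interval. Writing $|\cdot|$ for length, we have

$$|S_X|=\sigma,\qquad S_X\subseteq T_i\ \ (i\in X),\qquad|S_X\cap T_i|\le\sigma/c\ \ (i\notin X).\tag{2}$$

Of two different sets, one has an item which the other lacks. Hence

$$|S_X\cap S_Y|\le\sigma/c\qquad(X\ne Y).\tag{3}$$

A *staircase* of length $L$ is a sequence of pairs $(X_1,i_1),\dots,(X_L,i_L)$ such that $X_a\in\mathcal F$, $i_a\notin X_a$, and $i_a\in X_b$ for all $b>a$.

**Lemma 5** *Every staircase has length at most $\Lambda=\lfloor c/((c-1)\sigma)\rfloor$.*

**Proof** By (2) the sets $S_{X_a}\setminus T_{i_a}$ have length at least $\sigma(1-1/c)$. They are pairwise disjoint, since $S_{X_b}\subseteq T_{i_a}$ for $b>a$. ■

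### 4.2 Fans force a small support

**Definition 6** *A $(0,B,K)$-fan, or bundle, consists of $B$ different members of $\mathcal F$. For $e\ge1$, an $(e,B,K)$-fan consists of $(e-1,B,K)$-fans $\Phi_1,\dots,\Phi_K$ and items $i_1,\dots,i_K$ such that*

- *$i_a$ belongs to every set of $\Phi_a$;*
- *$i_a$ belongs to no set of $\Phi_b$ if $b\ne a$.*

*Weak fans are defined by the same recursion, with the last condition required only for $b>a$.*

**Lemma 7** *If $\sigma>\tau_e(B)$, there is a $K\ge2$, depending only on $c,\sigma,e,B$, such that $\mathcal F$ contains no $(e,B,K)$-fan.*

**Proof** Suppose that there is such a fan. View it as a complete $K$-ary tree whose nodes are the words of length at most $e$ over $\{1,\dots,K\}$. Each leaf $w$ carries a bundle. Each node $v$ other than the root carries an item, whose set $T_i$ we denote by $T_v$. For $t\in[0,1]$ define:

- for a leaf $w$, the number $M_w(t)$ of sets $X$ in its bundle with $t\in S_X$;
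- for an internal node $v$, the fraction $f_v(t)$ of its children $v'$ with $t\in T_{v'}$.

Choose a leaf $w$, then a set $X$ in its bundle, then a point $t\in S_X$, each uniformly. The pair $(w,t)$ has density $M_w(t)/(B\sigma K^e)$. Let $v_0,\dots,v_{e-1}$ be the internal nodes on the path to $w$. Put $M=M_w(t)$ and $G_\ell=f_{v_{\ell-1}}(t)$ for $1\le\ell\le e$.

The set $X$ contains the items on the path to $w$, but none of the items of their siblings. Hence $M\ge1$ and $0<G_\ell\le1$, and (2) and (3) give

$$\mathbb E[M]\le\mu,\qquad\mathbb E[G_\ell]\le\frac1c+\frac1K.\tag{4}$$

Moreover,

$$\mathbb E\left[\frac1{MG_1\cdots G_e}\right]=\frac1{B\sigma}\int_0^1\sum_{w:\,M_w(t)>0}\ \prod_{\ell=1}^e\frac1{Kf_{v_{\ell-1}}(t)}\,dt\ \le\ \frac1{B\sigma}.\tag{5}$$

For the inequality, fix $t$ and walk down from the root. At each step move to a uniformly chosen child $v'$ with $t\in T_{v'}$, and stop if there is none. Each product in (5) is the probability of reaching its leaf, so the products sum to at most 1.

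We now bound the same expectation from below. Take $J$, $\gamma$ and $g_j$ from Definition 2 and put $\lambda=e/\gamma^{e+1}$. For real $j\ge1$ let

$$h(j)=\min_{0<g\le1}\left(\frac1{jg^e}+\lambda g\right).$$

Differentiation shows that the minimum is attained at $g=g_j$. Therefore

$$\mathbb E[h(J)]=\frac1{B\tau_e(B)}+\frac\lambda c.$$

The function $h$ is decreasing. It is also convex, being the minimum over one variable of a jointly convex function. Its piecewise linear interpolation $\bar h$ at the integers has the same two properties. Since $M$ is an integer, (4) gives

$$\mathbb E[h(M)]=\mathbb E[\bar h(M)]\ge\bar h(\mathbb E M)\ge\bar h(\mu)=\mathbb E[h(J)].$$

Let $G$ be the average of $G_1,\dots,G_e$, with $G=1/c$ if $e=0$. By the inequality of arithmetic and geometric means,

$$\frac1{MG_1\cdots G_e}\ge\frac1{MG^e}\ge h(M)-\lambda G.$$

Taking expectations and using (4) and (5), we obtain

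$$\frac1{B\sigma}\ge\frac1{B\tau_e(B)}-\frac\lambda K.$$

As $\sigma>\tau_e(B)$, this fails for large $K$. ■

### 4.3 Weak fans suffice

**Lemma 8** *For all $e,B,K$ there is a $K'$, depending only on these numbers and $\Lambda$, such that the sets of every weak $(e,B,K')$-fan contain an $(e,B,K)$-fan.*

**Proof** We use induction on $e$; for $e=0$ there is nothing to prove. If $K'$ is large enough, we can replace each weak fan $\Phi_a$ by an $(e-1,B,K)$-fan inside it. Number the sets of this fan $X_{a,1},\dots,X_{a,D}$, where $D=BK^{e-1}$. Colour a pair $a<b$ with the least $z$ such that $i_b\in X_{a,z}$, and with 0 if there is no such $z$.

Suppose that all pairs among $a_1<\dots<a_L$ have the same colour $z\ge1$. Then $i_{a_q}\in X_{a_p,z}$ exactly when $p\le q$. The pairs $(X_{a_p,z},\,i_{a_{p-1}})$, taken for $p=L,L-1,\dots,2$, form a staircase. So $L\le\Lambda+1$.

By Ramsey's theorem, for large $K'$ there are therefore $K$ indices all of whose pairs have colour 0. Their fans and items form an $(e,B,K)$-fan. ■

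We have $\sigma>c^{-d-1}=\tau_{d+1}(1)$ and $\sigma>\tau_d(A+1)$. Lemmas 7 and 8 now give:

**Corollary 9** *There is a $K\ge2$, depending only on $c$ and $\sigma$, such that $\mathcal F$ contains no weak $(d+1,1,K)$-fan and no weak $(d,A+1,K)$-fan.*

### 4.4 Counting

**Theorem 10** *A table on $n$ items has at most $A\binom nd+O(n^{d-1})$ $\sigma$-isolated sets, and at most $A$ if $d=0$. The implied constant depends only on $c$ and $\sigma$.*

The idea is to describe each set by at most $d$ items and a bounded amount of further information. We then show that almost every choice of $d$ items is used at most $A$ times.

**Proof** Take $K$ from Corollary 9. For $d=0$ the corollary says that there is no bundle of $A+1$ sets, which is the claim. So let $d\ge1$ and $I=\{1,\dots,n\}$.

*Signatures.* Call $i\in X$ a *pivot* of $X\in\mathcal F$ if some member of $\mathcal F$ agrees with $X$ on $\{1,\dots,i-1\}$ and lacks $i$. Such a member is a *witness* for the pivot. The *signature* of $X$ is the increasing sequence of its pivots. We need three facts.

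(a) A signature has length at most $\Lambda$. Indeed, the witnesses and their pivots form a staircase.

(b) Two sets with the same pivots below $i$ agree below $i$. Otherwise their first difference would be a pivot of exactly one of them. In particular, different sets have different signatures.

(c) Suppose that the signatures of $X$ and $Y$ have a common prefix, followed by $i$ and $j$ respectively, with $i<j$. Then $i\in X$ and $i\notin Y$. Indeed, the sets agree below $i$ by (b). If $Y$ contained $i$, the witness for $X$ would make $i$ a pivot of $Y$.

*Shapes.* Arrange all prefixes of signatures in a tree. The *rank* of a node is the largest $e$ such that the sets whose signatures start with this prefix contain a weak $(e,1,K)$-fan. Ranks lie between 0 and $d$, and they do not increase along a path from the root.

Fewer than $K$ children of a node have the same rank as that node. Otherwise, by (c), their weak fans would combine into a deeper one. Give these children different numbers from $\{1,\dots,K-1\}$, and mark all other children with a star. The rank drops at each star, so a signature passes at most $d$ stars.

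The *shape* of a set is the sequence of numbers and stars along its signature. Its *label* is the increasing tuple of the items at the stars. Shape and label together determine the signature, and hence the set. By (a) there are at most $H=K^{\Lambda+1}$ shapes. The sets with fewer than $d$ stars therefore number at most $Hn^{d-1}$.

*Labels which are used too often.* Fix $A+1$ shapes with $d$ stars each. Let $W$ be the set of labels which occur with all these shapes. We claim that $|W|\le dKn^{d-1}$.

Suppose not. As long as some prefix of length $\ell<d$ has between 1 and $K-1$ different next items in $W$, delete all labels with this prefix. Each prefix is treated at most once and accounts for fewer than $Kn^{d-\ell-1}$ labels. There are at most $n^\ell$ prefixes of length $\ell$, so some labels survive. Among them we can choose the leaves of a complete $K$-ary prefix tree of depth $d$.

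Attach to each leaf the $A+1$ different sets which have this label and the chosen shapes. Each of these sets contains all items of its label. Now let two labels first differ at position $\ell$, where they have items $i<j$. Let $Y$ be any set attached to the second label, and let $X$ be the set of the same shape attached to the first. Their signatures coincide before the $\ell$th star and then continue with $i$ and $j$. By (c), $i\notin Y$. We have found a weak $(d,A+1,K)$-fan, and this contradiction proves the claim.

Consequently, at most $\binom H{A+1}dKn^{d-1}$ labels of length $d$ belong to more than $A$ sets, and each of these belongs to at most $H$ sets. The remaining labels of length $d$ account for at most $A\binom nd$ sets. ■

This completes the proof of Theorem 3.

## 5. Multiple Relations

### 5.1 The number of queries

**Theorem 11** *Fix $c>1$, $0<\sigma\le1$ and an integer $u\ge1$. Put $e=\lfloor\log_c(u/\sigma)\rfloor$. For a restricted bias with at most $n$ atoms, a database of width at most $u$ has $O(n^e)$ queries which are $\sigma$-frequent and $c$-maximal. If $c$ is an integer, the user bias attains $\Omega(n^e)$ with at most $u$ users per transaction.*

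**Proof** Make a table with one row of weight $1/(mu)$ for each profile of each transaction. Put any remaining weight on an empty row.

Let $Q$ be frequent and $c$-maximal. In each supporting transaction choose one profile containing $Q$, and give it

$$\omega_r=\frac\sigma{u\sup(Q)}\le\frac1{mu}.$$

These numbers sum to $\sigma/u$. Suppose that a chosen profile contains an atom $i\notin Q$. Then $Q\cup{\downarrow}i$ is a closed subset of that profile, and hence a query. This query is true for every transaction whose chosen profile contains $i$. So at most a fraction $1/c$ of the chosen profiles contain $i$. Thus $Q$ is $(\sigma/u)$-isolated, and Theorem 10 gives the upper bound.

For the lower bound, a single transaction with one user suffices if $e=0$. Otherwise take properties $(x,v)$ with $1\le x\le e$ and $1\le v\le N=\lfloor(n-1)/e\rfloor$. Fix a set $U\subseteq\{1,\dots,c\}^e$ of size $\min\{u,c^e\}$. Make one transaction for each map $y$ from the properties to $\{1,\dots,c\}$. It has a user for each $a\in U$, and this user has property $(x,v)$ exactly when $y(x,v)=a_x$.

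Consider a query with one property for each $x$. At most one user of a transaction satisfies it, and its relative support is $|U|/c^e\ge\sigma$. Any further property holds for that user in exactly a fraction $1/c$ of the supporting transactions. All $N^e$ such queries are therefore frequent and $c$-maximal. ■

With $c=2$ and eight users per transaction, for example, a cubic number of queries can remain even at a minimum support of 100%. At that support at most one item set remains.

### 5.2 Search

A single transaction containing all items has $2^n$ frequent sets, of which one is $c$-maximal. Filtering afterwards can therefore be exponentially wasteful. The isolated sets allow a direct search. We assume that the profiles are given; for item sets and for the user bias they are easily read from the database.

**Theorem 12** *Fix a rational $c>1$.*

1. *For fixed rational $\sigma$ and fixed width $u$, the frequent $c$-maximal queries can be listed in polynomial time, using $O(n^{e+1})$ linear programs, where $e=\lfloor\log_c(u/\sigma)\rfloor$.*
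2. *For arbitrary $\sigma$ and $u$ they can be listed in time $2^{O(\log^2s)}$, where $s$ is the input size.*

**Proof** A candidate $Q$ can be checked in polynomial time: test whether it is a query, and compare its support with that of each query $Q\cup{\downarrow}i$. It remains to generate the candidates.

For part 1, take the table from the previous proof and restrict its rows to the first $j$ atoms. Let $\mathcal F_j$ be the family of $(\sigma/u)$-isolated sets of this table. Removing atom $j$ from a member of $\mathcal F_j$ gives a member of $\mathcal F_{j-1}$, with the same numbers $\omega_r$. Starting from $\mathcal F_0=\{\emptyset\}$, we therefore obtain $\mathcal F_j$ by testing $X$ and $X\cup\{j\}$ for each $X\in\mathcal F_{j-1}$. Each test is a linear program, and $|\mathcal F_j|=O(n^e)$ by Theorem 10. All answers lie in $\mathcal F_n$.

Part 2 is the sampling argument of Section 2.1. For an answer $Q$, draw $k=\lfloor\log_cn\rfloor+1$ of its chosen profiles independently. An atom outside $Q$ lies in all of them with probability at most $c^{-k}<1/n$. So $Q$ is the intersection of some $k$ profiles, and we try all $k$-tuples. ■

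### 5.3 A lower bound for the search

One might hope for a much faster algorithm when few queries remain. We exclude this by a reduction from a covering problem. An instance consists of a nonempty set $E$ and subsets $E_{x,v}\subseteq E$, for $1\le x\le k$ and $1\le v\le N$. A *solution* is a map $\alpha$ such that $\bigcup_xE_{x,\alpha(x)}=E$.

**Theorem 13** *Fix a rational $c>1$. From a covering instance one can construct, in time $(2^kN|E|)^{O(1)}$:*

1. *a database for the user bias, of width $2^{O(k)}$, whose $c$-maximal queries of support 100% correspond one-to-one to the solutions;*
2. *an item set database and a threshold $\sigma\ge2^{-O(k)}$ for which the frequent $c$-maximal sets correspond one-to-one to the solutions, apart from fewer than $2^k$ further sets.*

**Proof** Fix a prime $q>2c$ and put $\nu=k|E|$. Let $R=q^\rho$ be the least power of $q$ which is at least $N$ and at least $2c^2\nu/(c-1)$. Put

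$$m=R+\nu,\qquad P=\lfloor m/c\rfloor-k+1.$$

The choice of $R$ gives $\nu\le R/(2c)$ and $2\nu\le R(1-1/c)$. Hence

$$R/q+\nu\le m/c,\qquad P\ge0,\qquad P+k\le R<m.\tag{6}$$

Identify the $N$ values $v$ with different vectors in $\mathbb F_q^\rho$. The properties are the elements of $E$ and the pairs $(x,v)$. The pairs with a given $x$ form *block* $x$. There are $m$ transactions, of two kinds.

- For each $y\in\mathbb F_q^\rho$ there is a *code transaction*, with one user for each $a\in\mathbb F_q^k$. This user has $(x,v)$ exactly when $\langle y,v\rangle=a_x$. In $P$ of the code transactions all users also have all elements of $E$. In the others they have none.
- For each block $x$ and each $z\in E$ there is a *test transaction* with two users. Both have all pairs outside block $x$. The first also has $z$ and the pairs $(x,v)$ with $z\notin E_{x,v}$. The second also has the pairs $(x,v)$ with $z\in E_{x,v}$.

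For any map $\alpha$ put $X_\alpha=\{(x,\alpha(x)):1\le x\le k\}$. Exactly one user of each transaction satisfies $X_\alpha$, so $\sup(X_\alpha)=m$.

Two different pairs from one block share a user in exactly $R/q$ code transactions. By (6), any set containing both has support at most $m/c$. For $z\in E$ we have

$$\sup(X_\alpha\cup\{z\})=P+|\{x:z\notin E_{x,\alpha(x)}\}|.$$

This is at most $\lfloor m/c\rfloor$ if $\alpha$ covers $z$, and equals $\lfloor m/c\rfloor+1$ otherwise. So $X_\alpha$ is $c$-maximal exactly when $\alpha$ is a solution.

Conversely, a set of support $m$ contains at most one pair from each block. It contains no $z\in E$, because $\sup(\{z\})=P+k<m$. It is therefore contained in some $X_\alpha$, and if it is $c$-maximal it equals $X_\alpha$. This proves part 1.

For part 2, turn each user into a transaction whose items are its properties. Let $V\le q^km$ be the number of users. For each block add $C=\lfloor V/(c-1)\rfloor+1$ copies of the transaction consisting of all items outside that block. Take $m$ as the absolute minimum support. The relative threshold is then $m/(V+kC)\ge2^{-O(k)}$.

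Suppose that $X$ misses exactly $j\ge1$ blocks, and let $Y$ consist of all items outside these blocks. Then

$$\sup(X)\le jC+V<cjC\le c\cdot\sup(Y).$$

So $X$ can be $c$-maximal only if $X=Y$, which leaves fewer than $2^k$ possibilities.

If $X$ meets every block, it contains some $X_\alpha$. It then lies in none of the added transactions, and it holds for at most one user of each original transaction. Its support and those of its supersets are therefore the same as in part 1. ■

The Satisfiability Hypothesis (Stearns and Hunt, 1990) states that, for every $\varepsilon>0$, satisfiability of CNF formulas of length $L$ cannot be decided in time $O(2^{L^{1-\varepsilon}})$. Unlike the Exponential Time Hypothesis it has not been refuted (MIT Hardness Group, 2026).

**Corollary 14** *Fix a rational $c>1$. Consider listing the frequent $c$-maximal patterns, either for the user bias with $\sigma=1$, or for item sets with $\sigma$ part of the input. Let $u$ be the width and $s$ the size of input plus output.*

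1. *Unless FPT = W[2], there is no algorithm with running time $f(\lceil u/\sigma\rceil)\,s^{O(1)}$ for a computable function $f$.*
2. *Under the Satisfiability Hypothesis, there is no algorithm with running time $2^{O(\log^{2-\varepsilon}s)}$ for any $0<\varepsilon<1$.*

**Proof** If the covering instance has no solution, then $s\le s_0$ for a known bound $s_0=(2^kN|E|)^{O(1)}$. Run the algorithm for the time allowed for size $s_0$. A solution exists exactly when the algorithm has not stopped or has printed some $X_\alpha$.

For part 1, let $E$ be the vertex set of a graph and $E_{x,v}$ the closed neighbourhood of vertex $v$. Since $u/\sigma\le2^{O(k)}$, we obtain a fixed-parameter algorithm for the existence of a dominating set of size at most $k$. That problem is W[2]-complete (Downey and Fellows, 1995).

For part 2, divide the variables of a formula of length $L$ into $k=\lceil\sqrt L\rceil$ groups of $k$ variables, adding unused ones if necessary. Let $E$ be the set of clauses. Let $E_{x,v}$ contain the clauses satisfied by assignment $v$ to group $x$. Then $s_0=2^{O(\sqrt L)}$, and satisfiability is decided in time $2^{O(L^{1-\varepsilon/2})}$. ■

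In terms of the input size alone, part 2 of Theorem 12 is optimal without any assumption. Take $N=2^k$, $|E|=1$ and $E_{x,v}=E$ for all $x$ and $v$. Theorem 13 then gives a database of size $2^{O(k)}$ with $2^{k^2}$ answers.

## 6. Conclusions and further work

We determined the exponent and the leading constant of the number of item sets which the ratio filter can leave, for fixed ratio and relative minimum support. The polynomial bound depends on comparing a set with its infrequent extensions too, so an implementation should count these. For multiple relations the exponent grows with the logarithm of the width. With unbounded width, two modes suffice for quasi-polynomially many answers at full support. Under standard assumptions, even deciding whether any answer exists then takes superpolynomial time.

Several questions remain open:

- To determine the exact exponent in Theorem 11 when $u>1$ and $c$ is not an integer, and the leading constant when $u>1$.
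- To decide when unweighted databases attain the constant $A$ at the jump values $\sigma=\tau_d(A)$.
- To extend the bounds to biases which allow copies of an atom. Variables then have no canonical names, so the description in Section 2.3 no longer applies.
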